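# A Short Proof of the Welfare Guarantee for Algorithmic Cheap Talk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvano, Possnig and Tolvanen (2026) study a Q-learning sender who observes one of $K$ states. Their main theorem says that, with aligned preferences, every limiting policy delivers a share $1-O(1/K)$ of the value of information, and that the worst case is learnt with positive probability. This paper gives a short, self-contained proof based on the trace of the Jacobian of the learning dynamics. The proof yields the explicit guarantee $1-1/K$ and two corrections. Adjacent pools of a learnt language can differ in size by two, and on five small grids the welfare bound needs an exponentially small error term.

## 1 Introduction

Imagine an advisor who finds her words by trial and error. She keeps a score for each message in each situation and favors the messages that score well. Her listener shares her goals, knows her current habits, and acts on whatever her message reveals.

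*How poor can her language be once it stops changing? And how much of the learning dynamics must one understand to find out?*

Equilibrium reasoning gives no guarantee, because the game of Crawford and Sobel (1982) always admits babbling. Calvano, Possnig and Tolvanen (2026, henceforth CPT), motivated by platforms that recommend prices, answer the first question with a tight welfare bound, their Theorem 3. Their proof constructs an unstable eigenvector of a $K^2\times K^2$ Jacobian and treats unused messages separately. It then analyzes an implicit equation to second order to compare adjacent pools, and brackets the worst partition between two explicit families.

I show that the diagonal of the Jacobian is enough. At a limit of learning the trace cannot be positive. The trace equals $-1$ plus a sum of nonnegative terms, so every term is bounded. This one estimate locates all of the receiver's actions, including those that follow unused messages. Comparing adjacent pools then amounts to finding a midpoint, and the welfare bound is a telescoping sum.

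The argument covers even grids as well as the odd ones treated in CPT's proof, and it uses none of their lemmas. It also shows that their statements need two repairs, both proved below. Their characterization of learnable partitions (Theorem 2) is too narrow, which changes the value of the welfare threshold. In addition, the exact inequality in their Theorem 3 fails by an exponentially small amount when $K\in\{2,3,5,6,11\}$. For every other $K\ge2$, I prove that theorem as stated.

## 2 Related Literature

CPT's is the only earlier proof that I know of. Condorelli and Furlan (2023) study a related model by simulation. I keep four ideas from CPT: an unused message induces the prior mean, attraction follows from a local contraction, the loss from a partition is a sum of cubes, and moving states to larger pools raises that loss.

The geometry has other precedents. Jäger, Metzger and Riedel (2011) describe common-interest languages by nearest-action cells. Blume, Board and Kawamura (2007) study how random messages pull actions toward the prior. Without exploration, the rest points below are the soft clusterings of Rose, Gurewitz and Fox (1990), whose clusters split when the temperature is low relative to their variance. Excluding mixed play through a trace or a volume is familiar from evolutionary game theory (Hofbauer and Sigmund, 1998; Flokas et al., 2020).

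The two probabilistic lemmas are of a standard kind, and CPT cite such results rather than prove them. The first uses the noise decomposition of Tsitsiklis (1994). The second is a non-convergence result in the line of Pemantle (1990) and Brandière and Duflo (1996). The corrected version of the latter by Raimond and Tarrès (2023) assumes more than two moments and square-summable perturbations, which CPT's model does not provide. I therefore include a proof. It combines Brandière and Duflo's use of a discounted noise series in an unstable direction with a Lyapunov–Perron estimate (compare Qiu et al., 2026) and a covering argument (as in Benaïm, 2016).

## 3 The Model

There are $K\ge2$ equally likely states and $K$ messages. The states are
$$x\in\{-\tfrac{K-1}{2},\,-\tfrac{K-1}{2}+1,\,\dots,\,\tfrac{K-1}{2}\},$$
and action $y$ gives both players $-(x-y)^2$. This is CPT's no-bias game after centering and rescaling. Payoffs, noise and temperature are multiplied by $(K-1)^2$, which affects none of the claims.

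A policy $\mu$ sends message $m$ in state $x$ with probability $\mu(x,m)$. Its loss and its normalized welfare are
$$\ell(\mu)=\min_{z\in\mathbb R^K}\sum_{x,m}\mu(x,m)(x-z_m)^2,\qquad U(\mu)=1-\frac{12\,\ell(\mu)}{K^3-K}.$$
Babbling has $U=0$ and full revelation has $U=1$.

### 3.1 Algorithmic Cheap Talk

Given a table $Q\in\mathbb R^{K\times K}$ and a temperature $\tau$, the policy $\mu=\mu(Q)$ has $\mu(x,m)\propto\exp(Q(x,m)/\tau)$. Messages are drawn from $\bar\mu=(1-\varepsilon)\mu+\varepsilon/K$. The receiver plays the posterior mean under $\bar\mu$, which is
$$y_m=\frac{\sum_x x\,\mu(x,m)}{n_m+\theta},\qquad n_m=\sum_x\mu(x,m),\qquad \theta=\frac{\varepsilon}{1-\varepsilon}.\tag{1}$$
Let $u(Q)$ be the table of payoffs $-(x-y_m)^2$.

Period $t$ uses parameters $\tau_t\downarrow\tau>0$ and $\varepsilon_t\downarrow\varepsilon>0$, which may converge at any rate. Write $u_t$ for the corresponding map and $\mu_t$ for the policy in force. A fresh state $x_t$ and a message $m_t$ are drawn, and only the entry $(x,m)=(x_t,m_t)$ changes:
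$$Q_{t+1}(x,m)=(1-\alpha_t)Q_t(x,m)+\alpha_t\big[u_t(Q_t)(x,m)+\eta_t\big].\tag{2}$$
The shocks $\eta_t$ are i.i.d. and independent of the other random draws, with mean zero and finite positive variance.

**Assumption Q (CPT).** The steps $\alpha_t>0$ are non-increasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. As $\tau$ and $\varepsilon$ tend to zero, so does $\tau/\varepsilon^2$.

Accordingly, "for small parameters" means for all sufficiently small $\varepsilon$ and $\tau/\varepsilon^2$. Unless applied to $1/K$, the symbols $o(\cdot)$ and $O(\cdot)$ refer to this limit. They are uniform for fixed $K$.

Rule (2) is CPT's equation (1) with their baseline discount factor of zero. Their appendix also indexes steps by visit counts. I do not treat that variant. The mean dynamics they analyze is that of (2), up to a constant change of speed.

## 4 Preliminary results

The expected increment in (2) is $\alpha_tf_t(Q_t)$, where $f_t$ is the period-$t$ version of
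$$f(Q)(x,m)=\tfrac1K\,\bar\mu(x,m)\,\big[u(Q)(x,m)-Q(x,m)\big].$$
By smoothness, $u_t\to u$ and $Df_t\to Df$ uniformly on bounded sets. Call $Q$ a *rest point* if $u(Q)=Q$.

**Lemma 1.**

1. *Almost surely, in each entry,*
$$\liminf u_t(Q_t)\le\liminf Q_t\le\limsup Q_t\le\limsup u_t(Q_t).$$
*In particular, if $\mu_t\to\mu^*$, then $Q_t$ converges to a rest point with policy $\mu^*$.*
2. *Let $r>0$ and let $T$ be large. With probability at least $1/2$ given $Q_T$, every entry of every later $Q_t$ is within $r$ of a weighted average of the same entry in $Q_T,u_T(Q_T),\dots,u_{t-1}(Q_{t-1})$.*

**Lemma 2.** *From any initial table, almost surely $Q_t$ does not converge to a point where $Df$ has positive trace.*

A reader who grants these two facts can go straight to Appendix A.3 after the next section.

## 5 No Bias

Raising $Q(x,m)$ makes state $x$ send $m$ more often. This moves $y_m$ toward $x$, which raises the payoff from $m$ in state $x$. The three derivatives in this chain are $\mu(1-\mu)/\tau$, $(x-y_m)/(n_m+\theta)$ and $2(x-y_m)$. At a rest point, therefore,
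$$\operatorname{tr}Df=\frac{2}{K\tau}\sum_{x,m}\frac{\bar\mu\,\mu\,(1-\mu)\,(x-y_m)^2}{n_m+\theta}-1,\tag{3}$$
with $\mu$ and $\bar\mu$ evaluated at $(x,m)$. If the trace is nonpositive, a state can mix appreciably only among messages whose actions fit it almost perfectly. The receiver then acts as if he faced a partition.

To see which partitions can arise, take two adjacent intervals of states, or *pools*, with sizes $N,N'$ and means $0\le c<c'$. Let $a$ be the point halfway between their neighboring states, so that $c=a-N/2$ and $c'=a+N'/2$. Suppose their actions are $y=Nc/(N+\theta)+o(\theta)$ and $y'=N'c'/(N'+\theta)+o(\theta)$, as (1) suggests. Then
$$\frac{y+y'}2-a=\frac{N'-N}{4}-\frac\theta2\Big(\frac cN+\frac{c'}{N'}\Big)+o(\theta).\tag{4}$$
The states $a\pm\frac12$ both weakly prefer their own action exactly when this quantity lies in $[-\frac12,\frac12]$. For small $\theta>0$, that happens if and only if $-1\le N'-N\le2$. Both preferences are then strict, by a margin at least of order $\theta$.

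**Definition (Admissible partition).** The *central pool* is $\{0\}$ if $K$ is odd and is empty if $K$ is even. Let $N_0$ be its size, and assign it mean $0$. An *admissible partition* consists of the central pool and, on each side of it, intervals whose sizes $N_1,N_2,\dots$, read outward, satisfy
$$-1\le N_i-N_{i-1}\le2\qquad(i\ge1).$$
A step with $N_i-N_{i-1}=2$ is a *jump*.

For an admissible $\mathcal P$, the policy $\mu_{\mathcal P}$ gives each non-central pool its own message. The remaining messages are *central*, and state $0$, if present, mixes uniformly over them. Let the receiver answer central messages with $0$. Formula (4) then applies to the empty central pool too, with the term $c/N$ omitted. Taking $\theta=0$ in (4) shows that $\mu_{\mathcal P}$ is part of a perfect Bayesian equilibrium.

**Proposition 1.** *For small parameters, consider a rest point with $\operatorname{tr}Df\le0$. Group the states by their most likely message, breaking ties by a fixed order on messages. The resulting partition is admissible.*

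**Proposition 2.** *Let $\mathcal P$ be admissible. For small parameters there is a rest point $Q^*$ with $\mu(Q^*)=\mu_{\mathcal P}+o(1)$ such that $\mathbb P(Q_t\to Q^*)>0$ for a nonempty open set of initial tables.*

Define $\underline U_K$ as the minimum of $U(\mu_{\mathcal P})$ over admissible partitions, and let $\mathcal E=\{2,3,5,6,11\}$. The following is CPT's Theorem 3.

**Theorem 1.** *Fix $K\ge2$ and $\zeta>0$. For small parameters:*

1. *From every initial table, almost surely, if $\mu_t$ converges to $\mu^*$ then $U(\mu^*)\ge\underline U_K$. For $K\in\mathcal E$, the right side is replaced by $\underline U_K-O(e^{-1/(5\tau)})$.*
2. *Some equilibrium policy $\underline\mu$ has $U(\underline\mu)=\underline U_K$. For an open set of initial tables, whose policies form a set of positive measure, $\mu_t$ converges with positive probability to a policy within $\zeta$ of $\underline\mu$.*
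3. *$\underline U_K=1-\nu(K)$ with $0\le\nu(K)\le1/K$. Moreover, $\nu(K)>0$ for $K\ge4$, and $\nu(K)=1/K$ whenever $K=2r^2-1$ for an integer $r\ge2$.*

The error term cannot be removed.

**Proposition 3.** *Let $K\in\mathcal E$. For small parameters and a nonempty open set of initial tables, $\mu_t$ converges with positive probability to a policy with welfare strictly below $\underline U_K$.*

By part 1, limiting policies approach no lower threshold. On these five grids, then, no threshold is both an exact lower bound for limiting policies and approached by them. Also, $\underline U_2=\underline U_3=1$, whereas CPT state $\underline U_K<1$.

Proposition 2 contradicts the claim in CPT's Theorem 2 that adjacent pools differ in size by at most one. Take $K=7$ and the pools $\{-3,-2,-1\},\{0\},\{1,2,3\}$. Without exploration, state $1$ is indifferent between the actions $0$ and $2$. Exploration lowers the second action to $6/(3+\theta)$, so state $1$ strictly prefers its own pool, by a margin much larger than $\tau$. CPT's Lemma 3 misses this solution, in which the boundary state stays with probability close to one.

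For $K=21$, the sizes $2,3,5$ on each side are likewise learnable. They give welfare $149/154\approx0.968$, below the reported threshold of $0.980$. This does not conflict with CPT's simulations, which have $\tau/\varepsilon^2=100$ in their units.

## 6 Conclusion

The welfare guarantee comes from one feedback loop: using a message in a state makes it fit that state better. The trace measures the strength of this loop, and stability caps it. Like CPT's theorem, the result describes limits without asserting that learning always converges. It also leaves the biased case aside. With bias $b$, the square in (3) becomes $(x+b-y_m)(x-y_m)$, which has no fixed sign.

## References

- Benaïm, M. (2016). On strict convergence of stochastic gradients. arXiv:1610.03278.
- Blume, A., O. Board and K. Kawamura (2007). Noisy talk. *Theoretical Economics* 2, 395–440.
- Brandière, O. and M. Duflo (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32, 395–427.
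- Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.* 37, 1494–1504.
- Calvano, E., C. Possnig and J. Tolvanen (2026). The algorithmic advantage: How reinforcement learning generates rich communication. arXiv:2602.12035.
- Condorelli, D. and M. Furlan (2023). Cheap talking algorithms. Preprint.
- Crawford, V. and J. Sobel (1982). Strategic information transmission. *Econometrica* 50, 1431–1451.
- Flokas, L., E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos and G. Piliouras (2020). No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS* 33.
- Hofbauer, J. and K. Sigmund (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press.
- Jäger, G., L. Metzger and F. Riedel (2011). Voronoi languages. *Games and Economic Behavior* 73, 517–537.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 698–712.
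- Qiu, J., B. Ma, A. Milzarek and J. Zhang (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001.
- Raimond, O. and P. Tarrès (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.
- Rose, K., E. Gurewitz and G. Fox (1990). Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65, 945–948.
- Tsitsiklis, J. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202.

## A Proofs

### A.1 Proof of Lemma 1

Fix an entry. Let $a_t=\alpha_t$ if it is updated in period $t$, and $a_t=0$ otherwise. The conditional mean of $a_t$ is at least $\varepsilon\alpha_t/K^2$, and the deviations from these means sum to an $L^2$-bounded martingale. Hence $\sum a_t=\infty$ almost surely.

Take $T$ with $\alpha_T\le1$. Unrolling (2) writes the entry as a weighted average as in part 2, plus a term $W_t$ with $W_T=0$ and $W_{t+1}=(1-a_t)W_t+a_t\eta_t$. The weight on $Q_T$ tends to zero. For $S_t=\sum_{T\le k<t}a_k\eta_k$,
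$$S_{t+1}-W_{t+1}=(1-a_t)(S_t-W_t)+a_tS_t,$$
so $|W_t|\le2\sup_k|S_k|$. Doob's inequality gives part 2.

The series $\sum a_k\eta_k$ converges almost surely, so $\sup_k|S_k|\to0$ as $T\to\infty$. This gives the inequalities in part 1. If $\mu_t$ converges, then $u_t(Q_t)$ converges by (1). So $Q_t$ has the same limit, and continuity finishes the proof. ∎

### A.2 Proof of Lemma 2

The idea is that two independent runs are unlikely both to stay near an unstable point, because their difference grows. I use Burkholder's (1966) inequality: an $L^2$-bounded martingale that starts at zero, with increments $d_t$ and limit $M$, satisfies $\|M\|_{3/2}\ge c\,\|(\sum|d_t|^2)^{1/2}\|_{3/2}$ for a universal $c>0$.

**Reduction.** Fix a point where $J=Df$ has positive trace. It suffices to find an open ball $V$ around it and $p<1$ such that, from any $Q_T\in V$ with $T$ large, the chain stays in $V$ forever with probability at most $p$. Lévy's zero–one law then shows that it almost surely leaves $V$ infinitely often. Countably many such balls cover all points of positive trace.

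**Setup.** Choose a complex left eigenvector, $wJ=\lambda w$, with $\Lambda=\operatorname{Re}\lambda>0$. Choose $\rho\in(0,\Lambda)$ so that $A=J-\rho I$ has no eigenvalue on the imaginary axis. Use a Euclidean norm adapted to $A$. Its unstable and stable subspaces are then orthogonal, and for some $\beta>0$ and all small $a>0$, the map $I+aA$ multiplies lengths by at least $1+\beta a$ on the first and at most $1-\beta a$ on the second.

Given $\delta\in(0,\beta/4]$, take $V$ of radius at most one and $T$ large, so that $\|Df_t-J\|\le\delta$ on $V$ for $t\ge T$. The positive constants $c,C$ below do not depend on $\delta$, $T$ or $Q_T$.

Run two independent copies from $Q_T$. Let $D_t$ be their difference and $G$ the event that both stay in $V$. Let $\alpha_t\xi_t$ be the difference of their centered increments, set to zero once either copy has left $V$. On $G$,
$$D_{t+1}=D_t+\alpha_t(JD_t+r_t+\xi_t),\qquad |r_t|\le\delta|D_t|,\qquad D_T=0.\tag{5}$$
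The $\xi_t$ are martingale differences with $\mathbb E|\xi_t|^2\le C$ and $\mathbb E|w\xi_t|\ge c\,\mathbb P(G)$. For the lower bound, the first copy updates a given entry with $w(x,m)\ne0$ with probability at least $\varepsilon/K^2$. Condition on everything up to that period except its current shock, and use
$$\mathbb E|\eta+z|\ge\max\{|z|,\ \mathbb E|\eta|-|z|\}\ge\tfrac12\mathbb E|\eta|\qquad(z\in\mathbb C).$$

Put $\Pi_t(z)=\prod_{T\le k<t}(1+z\alpha_k)$ and
$$Z_t=\frac{D_t}{\Pi_t(\rho)},\qquad S_t=\sum_{T\le k<t}\frac{\alpha_k\xi_k}{\Pi_{k+1}(\rho)},\qquad M=\sum_{k\ge T}\frac{\alpha_k\,w\xi_k}{\Pi_{k+1}(\lambda)}.$$
Both $Z^*=\sup|Z_t|$ and $S^*=\sup|S_t|$ are almost surely finite on $G$.

**On $G$, the sum $M$ is small.** Let $a_t=\alpha_t/(1+\rho\alpha_t)$. By (5), $Y=Z-S$ satisfies
$$Y_{t+1}=(I+a_tA)Y_t+a_tv_t,\qquad |v_t|\le v:=\|A\|S^*+\delta Z^*.$$
The stable component of $Y_t$ has length at most $v/\beta$, by induction. So does the unstable component, since any excess would grow by the factors $1+\beta a_t$ and make $Y$ unbounded. Thus $Z^*\le S^*+2v/\beta$, which gives $Z^*\le CS^*$.

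Now apply $w$ to (5), divide by $\Pi_{t+1}(\lambda)$ and sum over $t$. Since $D_t$ is bounded, the terms in $wD_t$ telescope to zero, leaving
$$|M|\le C\delta Z^*\sum_{t\ge T}\frac{\alpha_t\Pi_t(\rho)}{\Pi_{t+1}(\Lambda)}\le C\delta S^*\quad\text{on }G.\tag{6}$$
The last step uses that the sum telescopes to $1/(\Lambda-\rho)$.

**The sum $M$ cannot be small too often.** For $z\in\{\rho,\lambda\}$, let $b_t=|\Pi_t(z)|^{-2}$ and $s(z)^2=\sum_{t\ge T}\alpha_t^2b_{t+1}$. Up to constant factors $b_t-b_{t+1}$ equals $\alpha_tb_{t+1}$, so $s(z)^2$ is comparable to
$$\sum_{t\ge T}\alpha_t(b_t-b_{t+1})=\sum_{t\ge T}(\alpha_t-\alpha_{t+1})(1-b_{t+1}).$$
The steps are non-increasing, so this expression is larger for $\lambda$ than for $\rho$. Hence $s(\rho)\le Cs(\lambda)$. By Doob's inequality, $\|S^*\|_2$ and $\|M\|_2$ are both at most $Cs(\lambda)$.

Use Burkholder's and Jensen's inequalities for the first step below, Hölder's for the second, and (6) for the third:
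$$c\,\mathbb P(G)\,s(\lambda)\le\|M\|_{3/2}\le\|M1_G\|_2+\|M\|_2\,\mathbb P(G^c)^{1/6}\le C\big(\delta+\mathbb P(G^c)^{1/6}\big)s(\lambda).$$
For small $\delta$ this bounds $\mathbb P(G)$ away from one. Since $\mathbb P(G)$ is the square of the probability that one copy stays in $V$, the required $p$ exists. ∎

### A.3 Proof of Proposition 1

Let $m(x)$ be the most likely message in state $x$, let $\pi(x,m)=1\{m=m(x)\}$, and let $P_m=\{x:m(x)=m\}$. At a rest point, $m(x)$ is the first message whose action is nearest to $x$. So each $P_m$ is an interval. Let $c_m$ be its mean, with $c_m=0$ if it is empty.

Keep a single term in (3), and use $\bar\mu\ge\mu/2$ and $n_m+\theta\le2K$. This gives
$$\mu^2(1-\mu)(x-y_m)^2\le2K^2\tau.$$
The message $m(x)$ has probability at least $1/K$ and every other message at most $1/2$, so $|\mu-\pi|\le K\mu(1-\mu)$. By Assumption Q,
$$|\mu(x,m)-\pi(x,m)|\,|x-y_m|=O(\sqrt\tau)=o(\theta).\tag{7}$$
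Equation (1) reads $\sum_x\mu(x,m)(x-y_m)=\theta y_m$. Replacing $\mu$ by $\pi$ costs $o(\theta)$, so
$$y_m=\frac{|P_m|\,c_m+o(\theta)}{|P_m|+\theta}.\tag{8}$$
In particular $y_m=c_m+o(1)$, even when $P_m$ is empty. All states and means lie in $\frac12\mathbb Z$, so $c_{m(x)}$ is a nearest point to $x$ among the $c_m$.

If all nonempty pools are singletons, the partition is admissible. Otherwise some $P_{m_0}$ is empty, because there are as many messages as states. Comparison with $c_{m_0}=0$ shows that every state in a pool of mean $c>0$ satisfies $x\ge c/2>0$. The case $c<0$ is symmetric.

Suppose a nonempty pool $P_m$ has mean $0$ and endpoints $\pm x\ne0$. The actions $y_m$ and $y_{m_0}$ lie strictly between these endpoints, and both endpoints weakly prefer $y_m$. Hence the two actions coincide. Then $\mu(x,m_0)=\mu(x,m)\ge1/K$, contradicting (7).

Every nonempty pool is therefore either $\{0\}$ or on one side of $0$. By (8), formula (4) applies to adjacent nonempty pools and gives $-1\le N_i-N_{i-1}\le2$. For even $K$, the remaining condition $N_1\le2$ is the inequality $x\ge c/2$ with $x=\frac12$ and $c=N_1/2$. ∎

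### A.4 Proof of Proposition 2

**The rest point.** Let $Q^\circ$ be the payoff table when the receiver responds to $\mu_{\mathcal P}$ by (1). By (4), there is $\gamma=\gamma(K)>0$ such that, in each row, the messages used by $\mu_{\mathcal P}$ are tied and beat all others by $5\gamma\theta$. Let $B_r$ be the closed sup-norm ball of radius $r\gamma\theta$ around $Q^\circ$, and let $\kappa=e^{-\gamma\theta/\tau}$.

The derivatives of a softmax probability $\mu$ are at most $\mu(1-\mu)/\tau$ in absolute value. On $B_2$, each entry of $\mu(Q)$ is therefore within $O(\kappa)$ of $\mu_{\mathcal P}$ and has derivatives $O(\kappa/\tau)$, except for the entries $\mu(0,m)$ with $m$ central. Those enter (1) only through a denominator whose numerator is $O(\kappa)$. All denominators are at least $\theta\ge\sqrt\tau$. Hence, on $B_2$,
$$\|u(Q)-Q^\circ\|+\|Du(Q)\|=O(\kappa/\tau^2)=o(\tau).$$
So $u$ is a $\frac12$-contraction from $B_2$ into $B_{1/2}$. Its unique fixed point there is $Q^*=Q^\circ+o(\tau)$, and thus $\mu(Q^*)=\mu_{\mathcal P}+o(1)$.

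**Convergence from a late date.** Suppose $Q_T\in B_1$ with $T$ large, so that $u_t(B_2)\subset B_1$ for $t\ge T$. Apply Lemma 1(2) with $r=\gamma\theta$. With probability at least $1/2$, induction keeps $Q_t$ in $B_2$ forever. On that event, Lemma 1(1) gives
$$\limsup\|Q_t-Q^*\|\le\limsup\|u(Q_t)-Q^*\|\le\tfrac12\limsup\|Q_t-Q^*\|,$$
so $Q_t\to Q^*$.

**The early periods.** Let $Q_0\in B_{1/2}$. It remains to show that $\mathbb P(Q_T\in B_1)>0$ for large $T$. Let $x$ be the highest state and $m$ the message of the lowest pool. The pair $(x,m)$ has probability at least $\varepsilon/K^2$ in each period. It therefore suffices to prove the claim for the chain that always updates this entry, to which the proof of Lemma 1(1) still applies.

The other rows never move, and the lowest pool contains $-x$. So eventually $y_m\le o(1)$, whatever state $x$ does. By Lemma 1(1), eventually $Q_t(x,m)\le-x^2+o(1)$. This is at least $\frac14-o(1)$ below the entry of the message prescribed at $x$. Thus $\mu_t(x,m)=O(\kappa)$, and the expected payoff at $(x,m)$ is $Q^\circ(x,m)+o(\tau)$. A second application of Lemma 1(1) gives $Q_t\in B_1$ for all large $t$, almost surely. ∎

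### A.5 Proof of Theorem 1

**Part 2.** Apply Proposition 2 to a minimizing partition. The softmax maps open sets of tables to open sets of policies.

**Part 3.** A pool of size $N$ contributes $(N^3-N)/12$ to the loss, so
$$1-U(\mu_{\mathcal P})=\frac{\sum_{\text{pools}}(N^3-N)}{K^3-K}.$$
If $c_i$ is the mean of the $i$th pool on the right, admissibility gives
$$N_i^2-N_{i-1}^2\le2(N_i+N_{i-1})=4(c_i-c_{i-1}).$$
Telescoping on each side, every pool of size $N$ and mean $c$ has $N^2\le N_0+4|c|$. Multiply by $N$ and sum over pools. Since $4\sum_x|x|=K^2-N_0$,
$$\sum_{\text{pools}}(N^3-N)\le KN_0+K^2-N_0-K\le K^2-1.$$
Thus $\nu(K)\le1/K$. Equality holds for $N_0=1$ and sizes $3,5,\dots,2r-1$ on each side, that is, for $K=2r^2-1$. For $K\ge4$ the sizes $2,1,\dots,1$ are admissible, so $\nu(K)>0$.

**Part 1, with the error term.** By Lemmas 1 and 2, a limiting policy $\mu$ almost surely comes from a rest point with nonpositive trace. Let $\mathcal P$ be its partition, which is admissible by Proposition 1. In the notation of A.3, set
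$$\Delta(x,m)=(x-c_m)^2-(x-c_{m(x)})^2,\qquad g_m=\sum_x\mu(x,m)(x-c_m).$$
Completing the square in the definition of $\ell$ gives
$$\ell(\mu)=\ell(\mu_{\mathcal P})+\sum_{x,m}\mu(x,m)\Delta(x,m)-\sum_m\frac{g_m^2}{n_m}.\tag{9}$$
Each $\Delta$ is a nonnegative multiple of $\frac14$. Since $y_m=c_m+o(1)$,
$$\mu(x,m)=e^{-(\Delta(x,m)+o(1))/\tau}.\tag{10}$$
The first sum in (9) is therefore $O(\omega)$, where $\omega=e^{-1/(5\tau)}$. This proves $U(\mu)\ge U(\mu_{\mathcal P})-O(\omega)$ for every $K$. There are finitely many partitions, so it also proves $U(\mu)\ge\underline U_K$ unless $\mathcal P$ is a minimizer.

**For $K\notin\mathcal E$, every minimizer has a jump.** Take a side with no jump and sort its sizes in increasing order. The loss is unchanged, and every step is now $0$ or $1$. If there are at least three pools, lower the first size by one, deleting it if it reaches zero, and raise the last by one. The result is admissible and has a larger sum of cubes. With at most two pools and $K\notin\mathcal E$, the only cases are $(1,1)$, $(1,2)$ and $(2,2)$, for $K=4,7,9$. The admissible sides $(2)$, $(3)$ and $(1,3)$, respectively, have larger loss.

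**A jump removes the error term.** Take the outermost jump on one side, say the right. Let $P_m$ be its outer pool and $x^*=\min P_m$. By (4) with $\theta=0$, the state $x^*$ is midway between $c_m$ and the mean of the inner neighbor. So $\Delta(x^*,m')=0$ for some $m'\ne m$. (If the neighbor is the empty central pool, take $m'$ with $P_{m'}$ empty. One exists because $|P_m|=2$.)

The next step outward, if any, is not a jump, so no other state is tied between $c_m$ and another nearest mean. By (10), $\mu(x,m)=\pi(x,m)+O(\omega)$ for $x\ne x^*$, and hence
$$g_m=\big(1-\mu(x^*,m)\big)(c_m-x^*)+O(\omega)\ge\tfrac12\mu(x^*,m')-O(\omega)=e^{-o(1)/\tau}.$$
As $n_m\le K$, the last sum in (9) exceeds the first. Thus $U(\mu)>U(\mu_{\mathcal P})\ge\underline U_K$. ∎

### A.6 Proof of Proposition 3

For $K=2,3,5,6,11$, admissible pools have size at most $1,1,2,2,3$, respectively. A minimizer $\mathcal P$ is therefore obtained by using the sizes $(1)$, $(1)$, $(2)$, $(1,2)$ or $(2,3)$ on both sides. None of these has a jump.

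Let $\mu=\mu(Q^*)$ be the limit from Proposition 2, and apply the identity (9). Reflect the states, exchange the messages of mirror-image pools, and fix the central messages. This symmetry commutes with $u$ and preserves $B_2$, so it fixes $Q^*$. Hence $g_m=0$ for central $m$.

Let $h=\sum\mu\Delta$, so that $0<h=o(1)$. Since there is no jump, $\Delta(x,m)\ge\frac14$ whenever $\mu_{\mathcal P}(x,m)=0$. Every non-central message therefore has $g_m=O(h)$ and $n_m\ge\frac12$. By (9),
$$\ell(\mu)-\ell(\mu_{\mathcal P})=h-O(h^2)>0,$$
so $U(\mu)<\underline U_K$. ∎
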